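\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rg}{\boldsymbol\rho_g}
\newcommand{\re}{\boldsymbol\rho_e}

\title{On the convergence of spin-$\frac12$ filters with unknown initial states:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a spin-$\frac12$ system in which $\sigma_z$ is measured continuously with positive efficiency, and which is controlled along $\sigma_y$ by a $\mathcal C^1$ feedback of an estimated state. Liang, Amini and Mason showed that, for all initial states and almost surely, the estimate approaches an eigenstate of $\sigma_z$ or its fidelity with the actual state tends to one, and that the latter holds if the feedback is nonzero at both eigenstates. We give a short proof of this result in its full generality. It rests on two observations: the fidelity minus one is an infimum of determinants, and the determinant, multiplied by a fixed exponential, is nondecreasing along the linear filtering equation. The proof needs no boundary analysis, no generator of the fidelity and no LaSalle theorem. The same estimate shows that the limit of the fidelity is almost surely zero or one, and that convergence to one is exponential when the feedback is nonzero at both eigenstates.
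\end{abstract}

\noindent\emph{Keywords:} Quantum filtering; Filter stability; Spin systems; Fidelity; Feedback.

\section{Introduction}

A quantum filter computes the state of a continuously monitored system from its initial state and the measurement record. It can be written as a nonlinear stochastic master equation for a density matrix, or as a linear equation for an unnormalized one \citep{Bel92,BG09}. When the initial state is unknown, the filter is started from a guess, and one asks whether the resulting estimate merges with the actual state. If the estimate also drives a controller, then each of the two states acts on the other.

Much is known in the absence of feedback. The fidelity between the two states is a sub-martingale \citep{Dio06,Rou11,AMR11,APR14}. Stability results were obtained under an observability condition by \citet{vH09}, for non-demolition measurements by \citet{BP14}, and under a purification condition by \citet{ABP21}. In discrete time, \citet{BAGG26} obtain exponential rates in the purifying case, and \citet{ABBP25} characterize stability for a fixed irreducible imperfect measurement, when the support of the guess contains that of the actual initial state. See \citet{LZGD26} for a survey.

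In closed loop, \citet[Proposition~3.4]{LAM19a} treat spin-$\frac12$ systems with any $\mathcal C^1$ feedback, any positive efficiency and any pair of initial states. Their result is restated below as Proposition~\ref{prop:main}. Their later papers \citep{LAM20,LAM21} deal with feedbacks designed to stabilize a target state, and we know of no other proof of the general statement. The original proof applies It\^o's formula to the fidelity, which is not smooth at the pure states. It therefore first determines when the two filters avoid, leave or remain on the boundary of the state space, using stopping times and a reachability argument from \citet{LAM19b}. It then computes the generator of the fidelity, finds its sign by interpolating between efficiencies zero and one, and invokes the stochastic LaSalle theorem of \citet{Mao99}.

In this paper, we replace these steps by the differentiation of one $2\times2$ determinant. This gives a pathwise bound on the fidelity (Lemma~\ref{lem:bound}), with no distinction between pure and mixed states or between perfect and imperfect detection. Martingale convergence and Barbalat's lemma then finish the proof. The whole argument is in Section~\ref{sec:conv}. Section~\ref{sec:more} draws two further consequences of the bound.

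Several ingredients are borrowed. The linear equation is classical. For perfect measurements, \citet{BFPP21} control distances between trajectories through the second exterior power of the linear flow, which in dimension two is its determinant. \citet{AU80} compare pairs of two-level states through the pencil $\rho-\lambda\hat\rho$, and \citet{CFUZ02} relate the fidelity to Lorentz geometry. The weight $1-\hat z^2$ in our bound already appears in the generator computed by \citet{LAM19a}. Our contribution is to follow the determinant along \emph{differences} of unnormalized filters and to recover the fidelity as an infimum.

\section{Model description}

We use the model of \citet{LAM19a}. The actual state $\rho_t$, the estimate $\hat\rho_t$ and the record $Y_t$ satisfy
\begin{align}
d\rho_t&=(F_{\hat u_t}+L)(\rho_t)\,dt+G(\rho_t)\,(dY_t-kz_t\,dt),\label{eq:true}\\
d\hat\rho_t&=(F_{\hat u_t}+L)(\hat\rho_t)\,dt+G(\hat\rho_t)\,(dY_t-k\hat z_t\,dt),\label{eq:est}\\
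dY_t&=dW_t+kz_t\,dt,\label{eq:obs}
\end{align}
with the following notation.
\begin{itemize}
\item Both states lie in the set $\mathcal S_2$ of positive semidefinite $2\times2$ matrices of trace one. In terms of the Pauli matrices, $\rho=\frac12(\mathbf 1+x\sigma_x+y\sigma_y+z\sigma_z)$ with $x^2+y^2+z^2\le1$. The coordinates of $\hat\rho$ are $(\hat x,\hat y,\hat z)$.
\item $W_t$ is a standard Wiener process. The parameters are the frequency $\omega\in\mathbb R$, the measurement strength $M>0$ and the efficiency $\eta\in(0,1]$. We set $k:=2\sqrt{\eta M}>0$.
\item $F_u(\rho):=-i[\omega\sigma_z+u\sigma_y,\rho]$, \ $L(\rho):=M(\sigma_z\rho\sigma_z-\rho)$, \ $G(\rho):=\frac k2(\sigma_z\rho+\rho\sigma_z)-k\Tr(\sigma_z\rho)\rho$.
\item The control is $\hat u_t:=u(\hat\rho_t)$, where $u\in\mathcal C^1(\mathcal S_2,\mathbb R)$.
\end{itemize}
Well-posedness in $\mathcal S_2\times\mathcal S_2$ is a standard part of this model (cf.\ \citealp[Section~3]{MvH07}). Our arguments apply to any solution with values in that set, and use only the continuity of $u$. The eigenstates of $\sigma_z$ are $\rg:=\mathrm{diag}(1,0)$ and $\re:=\mathrm{diag}(0,1)$, the poles $z=1$ and $z=-1$ of the Bloch ball.

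We shall need two components of \eqref{eq:est}:\footnote{In the Bloch equations of \citet{LAM19a}, the quantities $2\omega$, $2u$, $4M$ appear as $\omega_{eg}$, $u$, $M$. This rescaling does not affect Proposition~\ref{prop:main}.}
\begin{subequations}\label{eq:bloch}
\begin{align}
d\hat x_t&=\big(2\hat u_t\hat z_t-2\omega\hat y_t-2M\hat x_t-k^2\hat x_t\hat z_t(z_t-\hat z_t)\big)\,dt-k\hat x_t\hat z_t\,dW_t,\label{eq:x}\\
d\hat z_t&=\big(-2\hat u_t\hat x_t+k^2(1-\hat z_t^2)(z_t-\hat z_t)\big)\,dt+k(1-\hat z_t^2)\,dW_t.\label{eq:z}
\end{align}
\end{subequations}

\section{Convergence of the fidelity for spin-$\frac12$ systems}\label{sec:conv}

Besides It\^o's formula, we use three textbook facts \citep{RY99,Kha02}.
\begin{enumerate}
\item[(A)] A positive continuous local martingale starting at one is a super-martingale and has a finite limit almost surely.
\item[(B)] A continuous local martingale has a finite limit almost surely on the event where its total quadratic variation is finite.
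\item[(C)] (Barbalat's lemma) A uniformly continuous integrable function on $[0,\infty)$ tends to zero.
\end{enumerate}

The fidelity of two states in $\mathcal S_2$ is $\mathcal F(\rho,\hat\rho)=\Tr(\rho\hat\rho)+2\sqrt{\det\rho\,\det\hat\rho}\in[0,1]$ \citep{Joz94}. For $p,q>0$, the identity $2\det A=(\Tr A)^2-\Tr(A^2)$ gives
\begin{align*}
\det(p\rho-q\hat\rho)&=p^2\det\rho+q^2\det\hat\rho-pq\big(1-\Tr(\rho\hat\rho)\big)\\
&=\big(p\sqrt{\det\rho}-q\sqrt{\det\hat\rho}\,\big)^2-pq\big(1-\mathcal F(\rho,\hat\rho)\big).
\end{align*}
Replace $(p,q)$ by $(\lambda p,q/\lambda)$ with $\lambda>0$ rational. The last term is unchanged, and the square can be made arbitrarily small, even when a determinant vanishes. Hence, on all of $\mathcal S_2\times\mathcal S_2$,
\begin{equation}\label{eq:inf}
\inf_{\lambda\in\mathbb Q_{>0}}\det\big(\lambda p\rho-\lambda^{-1}q\hat\rho\big)=-pq\big(1-\mathcal F(\rho,\hat\rho)\big).
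\end{equation}

Set $\mathcal V_t:=1-\mathcal F(\rho_t,\hat\rho_t)$ and
\[
I_t:=\int_0^t(1-\hat z_s^2)\,ds,\qquad
\mathcal E_t:=\exp\Big(-k\int_0^t(z_s+\hat z_s)\,dW_s-\frac{k^2}2\int_0^t(z_s+\hat z_s)^2\,ds\Big).
\]
The process $I_t$ is nondecreasing, and $\mathcal E_t$ is a positive local martingale.

\begin{lemma}\label{lem:bound}
Almost surely, $\mathcal V_t\le\mathcal V_0\,\mathcal E_t\,e^{-k^2I_t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $n_t:=\exp\big(k\int_0^tz_s\,dY_s-\frac{k^2}2\int_0^tz_s^2\,ds\big)$, so that $dn_t=kz_tn_t\,dY_t$, and define $\hat n_t$ in the same way from $\hat z$. In the product rule for $n_t\rho_t$, the It\^o correction $kz_tn_tG(\rho_t)\,dt$ cancels the term coming from $-kz_t\,dt$ in \eqref{eq:true}. The same happens for $\hat n_t\hat\rho_t$. So both products solve the linear equation
\begin{equation}\label{eq:lin}
dR_t=(F_{\hat u_t}+L)(R_t)\,dt+\tfrac k2(\sigma_zR_t+R_t\sigma_z)\,dY_t.
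\end{equation}
The processes $\hat u$ and $Y$ are the same for both, so their real linear combinations also solve \eqref{eq:lin}.

For any Hermitian solution $R=\left[\begin{smallmatrix}a&c\\ \bar c&b\end{smallmatrix}\right]$, positive or not, \eqref{eq:lin} reads
\begin{gather*}
da=-2\hat u\operatorname{Re}(c)\,dt+ka\,dY,\qquad db=2\hat u\operatorname{Re}(c)\,dt-kb\,dY,\\
dc=\big(\hat u(a-b)-2(M+i\omega)c\big)\,dt.
\end{gather*}
In $\det R=ab-|c|^2$ the noise and the control cancel, leaving $d\det R=(4M|c|^2-k^2ab)\,dt$. Since $4M\ge k^2$, this drift is at least $-k^2\det R$. Therefore
\[
e^{k^2t}\det R_t\ge\det R_0\qquad\text{for all }t\ge0.
\]
Almost surely, this holds simultaneously for the countably many solutions $R_t=\lambda n_t\rho_t-\lambda^{-1}\hat n_t\hat\rho_t$, $\lambda\in\mathbb Q_{>0}$. Taking the infimum over $\lambda$ on both sides, we get from \eqref{eq:inf} that
\[
e^{k^2t}n_t\hat n_t\,\mathcal V_t\le\mathcal V_0 .
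\]
Finally, by \eqref{eq:obs},
\begin{align*}
d\log\big(e^{k^2t}n_t\hat n_t\big)&=k(z_t+\hat z_t)\,dW_t+k^2\big(1+z_t(z_t+\hat z_t)-\tfrac12z_t^2-\tfrac12\hat z_t^2\big)\,dt\\
&=k(z_t+\hat z_t)\,dW_t+\tfrac{k^2}2(z_t+\hat z_t)^2\,dt+k^2(1-\hat z_t^2)\,dt .
\end{align*}
Thus $e^{k^2t}n_t\hat n_t=e^{k^2I_t}/\mathcal E_t$, and the lemma follows.
\end{proof}

The second lemma describes the paths on which $I_t$ stays bounded.

\begin{lemma}\label{lem:pole}
Almost surely on $\{I_\infty<\infty\}$, the estimate $\hat\rho_t$ converges to a state $\hat\rho_\infty\in\{\rg,\re\}$, and $u(\hat\rho_\infty)=0$.
\end{lemma}

\begin{proof}
Since $\hat x^2+\hat y^2\le1-\hat z^2\le1$, the square of each diffusion coefficient in \eqref{eq:bloch} is at most $k^2(1-\hat z_t^2)$. By (B), both stochastic integrals converge almost surely on $\{I_\infty<\infty\}$. Fix such a path.

The drift in \eqref{eq:z} is bounded, so $\hat z_t$ is the sum of a Lipschitz function and a continuous function with a finite limit. Hence $\hat z_t$ and $1-\hat z_t^2$ are uniformly continuous, and (C) gives $\hat z_t^2\to1$. Being continuous, $\hat z_t$ tends to $1$ or to $-1$, and then $\hat x_t,\hat y_t\to0$. This proves the first claim.

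The drift in \eqref{eq:x} now tends to $\pm2u(\hat\rho_\infty)$ and the stochastic integral converges, so $\hat x_t/t\to\pm2u(\hat\rho_\infty)$. As $|\hat x_t|\le1$, this limit is zero.
\end{proof}

\begin{proposition}[\citealp{LAM19a}]\label{prop:main}
Let $\eta\in(0,1]$, $u\in\mathcal C^1(\mathcal S_2,\mathbb R)$ and $\rho_0,\hat\rho_0\in\mathcal S_2$. With probability one, $\hat\rho_t$ converges to $\rg$ or $\re$, or else $\mathcal F(\rho_t,\hat\rho_t)\to1$. If $u(\rg)u(\re)\ne0$, then $\mathcal F(\rho_t,\hat\rho_t)\to1$ with probability one.
\end{proposition}

\begin{proof}
By (A), $\mathcal E_t$ has a finite limit almost surely. So Lemma~\ref{lem:bound} gives $\mathcal V_t\to0$ almost surely on $\{I_\infty=\infty\}$. On $\{I_\infty<\infty\}$, Lemma~\ref{lem:pole} shows that $\hat\rho_t$ converges almost surely to a zero of $u$ in $\{\rg,\re\}$. If $u(\rg)u(\re)\neq0$, there is no such zero, and this second event is null.
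\end{proof}

\begin{remark}
The square root in $\mathcal F$ is never differentiated. It enters only through the infimum \eqref{eq:inf}, after It\^o's formula has been applied to a quadratic polynomial. This is why the behavior of the filters at the boundary of $\mathcal S_2$ plays no role.
\end{remark}

\section{Further asymptotics of the coupled system}\label{sec:more}

Lemma~\ref{lem:bound} also sharpens both assertions of Proposition~\ref{prop:main}. Throughout this section, $\eta\in(0,1]$ and $u\in\mathcal C^1(\mathcal S_2,\mathbb R)$. We use one more textbook fact \citep{RY99}.
\begin{enumerate}
\item[(D)] A continuous local martingale $N$ satisfies $N_t/[N,N]_t\to0$ almost surely on $\{[N,N]_\infty=\infty\}$.
\end{enumerate}

We first identify the only way in which the estimate can fail.

\begin{proposition}\label{prop:01}
Let $\rho_0,\hat\rho_0\in\mathcal S_2$. Almost surely, either $\mathcal F(\rho_t,\hat\rho_t)\to1$, or $(\rho_t,\hat\rho_t)$ converges to $(\rg,\re)$ or to $(\re,\rg)$, in which case $\mathcal F(\rho_t,\hat\rho_t)\to0$. The first alternative has probability at least $\mathcal F(\rho_0,\hat\rho_0)$.
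\end{proposition}

\begin{proof}
By (D), $\mathcal E_t\to0$ almost surely on $\{\int_0^\infty(z_t+\hat z_t)^2dt=\infty\}$. By Lemma~\ref{lem:bound} and (A), both $1-\hat z_t^2$ and $(z_t+\hat z_t)^2$ are therefore integrable almost surely on $\{\mathcal V_t\not\to0\}$. We work on this event. Since $0\le1-z^2\le1-\hat z^2+2|z+\hat z|$, the function $(1-z_t^2)^2$ is integrable too. By \eqref{eq:true},
\[
dz_t=-2\hat u_tx_t\,dt+k(1-z_t^2)\,dW_t ,
\]
so the argument of Lemma~\ref{lem:pole} shows that $z_t$, like $\hat z_t$, is uniformly continuous. Then (C) gives $z_t+\hat z_t\to0$. By Lemma~\ref{lem:pole}, the two states converge to opposite poles, and $\mathcal V_t\to1$.

Thus $\mathcal V_t$ has a limit $\mathcal V_\infty\in\{0,1\}$ almost surely. By dominated convergence, Lemma~\ref{lem:bound} and $\mathbb E(\mathcal E_t)\le1$, we have $\mathbb P(\mathcal V_\infty=1)=\lim_{t\to\infty}\mathbb E(\mathcal V_t)\le\mathcal V_0$.
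\end{proof}

The second alternative does occur. If $u(\rg)=0$, for instance, then $(\re,\rg)$ is an equilibrium. When $u$ is nonzero at both poles, we obtain a rate.

\begin{proposition}\label{prop:rate}
If $u(\rg)u(\re)\ne0$, there is $\gamma>0$, depending only on $u$, $\omega$, $\eta$ and $M$, such that for all $\rho_0,\hat\rho_0\in\mathcal S_2$, with the convention $\log 0=-\infty$,
\[
\limsup_{t\to\infty}\frac1t\log\big(1-\mathcal F(\rho_t,\hat\rho_t)\big)\le-\gamma\qquad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
Let $\ell$ be the affine function with $\ell(1)=1/(2u(\rg))$ and $\ell(-1)=-1/(2u(\re))$. By \eqref{eq:bloch},
\[
d\big(\hat x_t\,\ell(\hat z_t)\big)=g(\rho_t,\hat\rho_t)\,dt+h(\hat\rho_t)\,dW_t
\]
for continuous functions $g$ and $h$. Where $\hat z^2=1$ we have $\hat x=\hat y=0$, so $g=2u(\hat\rho)\hat z\,\ell(\hat z)=1$. Hence $1-\hat z^2$ is bounded away from zero on the compact set $\{g\le\frac12\}$, and there is $C>0$ with
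\[
g+C(1-\hat z^2)\ge\tfrac12\qquad\text{on }\mathcal S_2\times\mathcal S_2 .
\]
Since $h$ is bounded, (B) and (D) give $\frac1t\int_0^th(\hat\rho_s)\,dW_s\to0$ almost surely. Since $\hat x\,\ell(\hat z)$ is bounded, it follows that $\frac1t\int_0^tg(\rho_s,\hat\rho_s)\,ds\to0$. Therefore $\liminf_{t\to\infty}I_t/t\ge1/(2C)$. Lemma~\ref{lem:bound} and (A) give the claim with $\gamma=k^2/(2C)$.
\end{proof}

\section{Conclusion}

We have derived the convergence result of \citet{LAM19a} from one monotonicity property of the determinant along the linear filtering equation. The resulting bound also shows that the estimate fails only when the two states tend to opposite poles, and it gives an exponential rate when the feedback is nonzero at both poles. The argument uses the fact that the determinant of a $2\times2$ matrix is a quadratic form, and we make no claim about spin-$J$ systems with $J>\frac12$.

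\begin{thebibliography}{99}\small

\bibitem[Alberti and Uhlmann(1980)]{AU80}
P.~M. Alberti and A.~Uhlmann. A problem relating to positive linear maps on matrix algebras. \emph{Rep. Math. Phys.}, 18:163--176, 1980.

\bibitem[Amini et~al.(2011)]{AMR11}
H.~Amini, M.~Mirrahimi, and P.~Rouchon. On stability of continuous-time quantum filters. In \emph{50th IEEE Conference on Decision and Control}, 6242--6247, 2011.

\bibitem[Amini et~al.(2014)]{APR14}
H.~Amini, C.~Pellegrini, and P.~Rouchon. Stability of continuous-time quantum filters with measurement imperfections. \emph{Russ. J. Math. Phys.}, 21, 2014. arXiv:1312.0418.

\bibitem[Amini et~al.(2021)]{ABP21}
N.~H. Amini, M.~Bompais, and C.~Pellegrini. On stability of quantum trajectories and their Cesaro mean. arXiv:2104.13485, 2021.

\bibitem[Amini et~al.(2025)]{ABBP25}
N.~H. Amini, T.~Benoist, M.~Bompais, and C.~Pellegrini. Asymptotic stability and ergodic properties of quantum trajectories under imperfect measurement. arXiv:2512.05770, 2025.

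\bibitem[Barchielli and Gregoratti(2009)]{BG09}
A.~Barchielli and M.~Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.

\bibitem[Belavkin(1992)]{Bel92}
V.~P. Belavkin. Quantum stochastic calculus and quantum nonlinear filtering. \emph{J. Multivariate Anal.}, 42:171--201, 1992.

\bibitem[Benoist and Pellegrini(2014)]{BP14}
T.~Benoist and C.~Pellegrini. Large time behavior and convergence rate for quantum filters under standard non demolition conditions. \emph{Comm. Math. Phys.}, 331, 2014. arXiv:1306.1430.

\bibitem[Benoist et~al.(2021)]{BFPP21}
T.~Benoist, M.~Fraas, Y.~Pautrat, and C.~Pellegrini. Invariant measure for stochastic Schr\"odinger equations. \emph{Ann. Henri Poincar\'e}, 22, 2021. arXiv:1907.08485.

\bibitem[Bompais et~al.(2026)]{BAGG26}
M.~Bompais, N.~H. Amini, J.~P. Garrahan, and M.~Gu\c{t}\u{a}. The rate of purification of quantum trajectories. arXiv:2601.14023, 2026.

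\bibitem[Chen et~al.(2002)]{CFUZ02}
J.-L. Chen, L.~Fu, A.~A. Ungar, and X.-G. Zhao. Geometric observation for the Bures fidelity between two states of a qubit. \emph{Phys. Rev. A}, 65, 2002. arXiv:quant-ph/0112169.

\bibitem[Di\'osi et~al.(2006)]{Dio06}
L.~Di\'osi, T.~Konrad, A.~Scherer, and J.~Audretsch. Coupled Ito equations of continuous quantum state measurement and estimation. \emph{J. Phys. A}, 39:L575, 2006.

\bibitem[Jozsa(1994)]{Joz94}
R.~Jozsa. Fidelity for mixed quantum states. \emph{J. Modern Opt.}, 41:2315--2323, 1994.

\bibitem[Khalil(2002)]{Kha02}
H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem[Liang et~al.(2019a)]{LAM19a}
W.~Liang, N.~H. Amini, and P.~Mason. On estimation and feedback control of spin-$\frac12$ systems with unknown initial states. arXiv:1912.01074, 2019a.

\bibitem[Liang et~al.(2019b)]{LAM19b}
W.~Liang, N.~H. Amini, and P.~Mason. On exponential stabilization of $N$-level quantum angular momentum systems. \emph{SIAM J. Control Optim.}, 57:3939--3960, 2019b.

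\bibitem[Liang et~al.(2020a)]{LAM20}
W.~Liang, N.~H. Amini, and P.~Mason. On the robustness of stabilizing feedbacks for quantum spin-$\frac12$ systems. arXiv:2004.05638, 2020a.

\bibitem[Liang et~al.(2020b)]{LAM21}
W.~Liang, N.~H. Amini, and P.~Mason. Robust feedback stabilization of $N$-level quantum spin systems. arXiv:2007.04211, 2020b.

\bibitem[Liang et~al.(2026)]{LZGD26}
W.~Liang, J.~Zhang, G.~Guo, and D.~Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111, 2026.

\bibitem[Mao(1999)]{Mao99}
X.~Mao. Stochastic versions of the LaSalle theorem. \emph{J. Differential Equations}, 153:175--195, 1999.

\bibitem[Mirrahimi and van Handel(2007)]{MvH07}
M.~Mirrahimi and R.~van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.}, 46:445--467, 2007.

\bibitem[Revuz and Yor(1999)]{RY99}
D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

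\bibitem[Rouchon(2011)]{Rou11}
P.~Rouchon. Fidelity is a sub-martingale for discrete-time quantum filters. \emph{IEEE Trans. Automat. Control}, 56, 2011. arXiv:1005.3119.

\bibitem[van Handel(2009)]{vH09}
R.~van Handel. The stability of quantum Markov filters. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 12, 2009. arXiv:0709.2216.

\end{thebibliography}
\end{document}
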